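\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\del}{\partial}
\newcommand{\arcsinh}{\mathop{\mathrm{arcsinh}}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{Catenoids and the Jumps of Minimum Time With Bounded Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For planar motion with bounded acceleration between two distinct prescribed velocities, we determine exactly when minimum time is a continuous function of displacement, and find the sharp order of its modulus of continuity. The condition is that the mean of the two velocities lie in an explicit convex region. It is also the exact condition for every stationary path to be minimal. When it fails, minimum time jumps along curves. At all but at most two of the jumps, the minimizer has continuously varying acceleration and its velocity traces the profile of a catenoid. We also determine the boundary values with a bang-bang minimizer when the velocities are not parallel, and show that no finite algebraic test can recognize them.
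\end{abstract}

\begin{keywords}
minimal time paths, bounded acceleration, discontinuous value function, catenoid, bang-bang control
\end{keywords}

\begin{AMS}
49N60, 49K15, 49J30, 93B03
\end{AMS}

\section{Introduction}

We ask how the least time $T$ for a planar path with acceleration bounded by $1$ depends on its initial velocity $V_1$, final velocity $V_2$, and displacement $D$. Throughout, $V_1\ne V_2$.

Carozza, Johnson, and Morgan \cite{morgan} showed that the velocity of a minimizer traces a catenary, possibly degenerate. Johnson \cite{johnson} reduced the computation of such stationary paths to a search over a rotation and a dilation, and noted two obstacles: a stationary path need not be minimal, and $T$ need not be continuous. That paper states, citing \cite{morgan}, that the solutions at discontinuities have constant acceleration. It also gives an algebraic test, due to Morgan, for the minimizer to be bang-bang. Other treatments of the transfer problem and its variants include \cite{akulenko,baez,buzikov}. Gaps in the feasible times are familiar in one dimension \cite{kroger}, and irregularity of minimum time is known to be tied to extremals with zero Hamiltonian \cite{colombo}. We know of no earlier determination of the discontinuities in the plane.

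This work finds the limits of the approach in \cite{johnson}. First, the two obstacles occur for exactly the same pairs of velocities, and we find these pairs. Neither occurs if the path turns through $90^\circ$ or more, and both occur if it turns through $67^\circ$ or less. Secondly, we locate the discontinuities. They contain a hypersurface of boundary values with continuously varying acceleration, whereas constant acceleration has codimension two. So the statement about constant acceleration is false, and a moving target cannot in general avoid the jumps by a small perturbation. Thirdly, the bang-bang test is not sufficient. We give the correct condition and prove that no algebraic test can replace it.

We work with support functions of reachable sets, a method that goes back to Neustadt \cite{neustadt}. The main observation is that the time derivative of the support function is itself the support function of an explicit ellipse.

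\section{Jumps in Minimum Time}

Rotating, and rescaling space and time as in \cite{johnson}, we may assume
$$V_1=W-e/2,\qquad V_2=W+e/2,\qquad e=(1,0),\qquad W=(p,q).$$
Write $D=(\delta_x,\delta_y)$. A duration is {\em feasible} if some path of that duration meets the boundary conditions. A {\em jump} is a point of discontinuity of $D\mapsto T$, with $W$ fixed. A path is {\em stationary} if its acceleration at time $\tau$ is $(A\tau+B)/|A\tau+B|$ for vectors $A,B$, not both zero. The minimizer is unique and stationary \cite{morgan}.

\begin{definition}
For $h>0$ let $E_h$ be the filled ellipse centered at the origin with horizontal semiaxis $\frac12\coth h$ and vertical semiaxis $\cosh h/(2h)$. Let
\begin{equation}
\Omega=\bigcap_{h>0}E_h=\left\{(p,q)\;\big|\;4q^2h^2\le 1+(1-4p^2)\sinh^2h\ \hbox{ for all }h>0\right\}.
\label{eqn:omega}
\end{equation}
\end{definition}

Letting $h\to\infty$ shows that $|p|<\frac12$ on $\Omega$, except at the two points $(\pm\frac12,0)$, where the path starts or ends at rest.

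\begin{theorem}\label{thm:region}
The following are equivalent:
\begin{enumerate}
\item $W\in\Omega$.
\item There are no jumps.
\item Every stationary path from velocity $V_1$ to velocity $V_2$ is a minimizer.
\item For every $D$ the feasible durations form a half-line.
\end{enumerate}
For $W\in\Omega$ let $\omega(\epsilon)=\sup\{|T(D)-T(D')|:|D-D'|\le\epsilon\}$. If $W$ is interior to $\Omega$, then $T$ is Lipschitz with best constant $1/\dist(W,\del\Omega)$. If $W=(\pm\frac12,0)$, then $\omega(\epsilon)=2\sqrt\epsilon$. At every other point of $\del\Omega$, the ratio $\omega(\epsilon)/\epsilon^{1/3}$ stays between two positive constants as $\epsilon\to0$.
\end{theorem}

Let $h_0\approx1.1997$ solve $h_0=\coth h_0$, and define $\psi_0\approx67.07^\circ$ by $\cot(\psi_0/2)=\sinh h_0$.

\begin{corollary}\label{cor:angle}
Let $\psi$ be the angle between nonzero velocities $V_1\neq V_2$. There are no jumps if $\psi\ge90^\circ$, and there are jumps if $\psi<\psi_0$. Neither angle can be improved.
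\end{corollary}

A stationary path with continuously varying acceleration has velocity
\begin{equation}
V=\frac1\alpha\Big((w+u_0)\,\ba+(\cosh w+v_0)\,\bb\Big),\qquad m-h\le w\le m+h,
\label{eqn:cat}
\end{equation}
where $\ba,\bb$ are orthonormal, $\alpha>0$, and time is $\alpha^{-1}\sinh w$ plus a constant. Call it a {\em catenoid path} if $v_0=0$. The velocity curve then sweeps out a catenoid when revolved about the line through the origin with direction $\ba$. Call a catenoid path {\em stable} if
\begin{equation}
\cosh^2h-\cosh^2m<\frac{\sinh h\cosh h}{h}.
\label{eqn:stable}
\end{equation}
This is Lindel\"of's classical condition for strict stability of the soap film \cite{bliss}.

\begin{theorem}\label{thm:jumps}
Fix $W$.
\begin{enumerate}
\item The constant acceleration displacement $D=W$ is a jump if and only if $|p|>\frac12$, or $|p|=\frac12$ and $|q|\ge\frac12$.
\item There is one jump with a bang-bang minimizer if $|p|>\frac12$ and $8q^2\ge4p^2+1$, and otherwise none. It has $T=2|p|$.
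\item At every other jump the minimizer is a catenoid path. Conversely, all but finitely many displacements whose minimizer is a catenoid path are jumps.
\item Every stable catenoid path is a minimizer, and its displacement is a jump.
\end{enumerate}
The pairs $(W,D)$ in part 4 form an immersed analytic hypersurface in $\mathbb R^4$, containing a curve over each $W\notin\Omega$.
\end{theorem}

The model curve of \cite{johnson} is itself an example. It has velocity $(\arcsinh\tau,\sqrt{1+\tau^2})$, and on $-1\le\tau\le1$ it is a stable catenoid path, so $T=2$. We will see that any decrease in its vertical displacement forces $T>2.5$.

Now suppose $q\ne0$, so that $V_1$ and $V_2$ are not parallel. A bang-bang path accelerates along $\pm e$, and it meets the boundary conditions exactly when
\begin{equation}
t_b=\delta_y/q>1,\qquad \delta_x=p\,t_b\pm(t_b^2-1)/4.
\label{eqn:bang}
\end{equation}
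Its duration is $t_b$. Case 3 of \cite[Proposition 2.2]{johnson} asserts that this path is the minimizer. Running the velocity curve backward and reflecting it in the vertical axis changes the signs of $p$ and $\delta_x$ and preserves $T$. It is therefore enough to treat the minus sign in (\ref{eqn:bang}).

\begin{theorem}\label{thm:bang}
Assume $q\ne0$ and (\ref{eqn:bang}) with the minus sign. The minimizer is bang-bang if and only if one of the following holds:
\begin{enumerate}
\item $t_b\ge4p-1$,
\item $2p<t_b<4p-1$ and $|q|>Q(p,t_b)$, where $Q>0$ is given by (\ref{eqn:Q}),
\item $t_b=2p$ and $8q^2\ge4p^2+1$.
\end{enumerate}
At the threshold $|q|=Q(p,t_b)$ in case 2, the minimizer is a catenoid path and $D$ is a jump. For fixed $p>\frac12$,
\begin{equation}
Q(p,2p+\epsilon)^2=\frac{4p^2+1}{8}-\frac{1+o(1)}{4\ln(1/\epsilon)}\qquad\hbox{as }\epsilon\to0^+.
\label{eqn:log}
\end{equation}
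Consequently the set of $(W,D)$ with a bang-bang minimizer is not semialgebraic.
\end{theorem}

For example, $V_1=(1,1)$, $V_2=(2,1)$, $D=(9/4,2)$ passes the test in \cite{johnson}, but $t_b=2<2p$, so the minimizer has continuously varying acceleration. The proof in \cite{johnson} takes the bang-bang path to be fastest for the horizontal motion alone, which need not be so. By the last assertion of the theorem, the test cannot be repaired with any fixed number of arithmetic operations, root extractions, and comparisons.

The reachable sets are computed in the next section, and the theorems are proved in section \ref{sec:proofs}.

\section{Reachable Displacements}

\subsection{The Support Function}
Place a path of duration $t\ge1$ on the time interval $[-t/2,t/2]$, and let $a$ be its acceleration. Integration by parts shows that $t$ is feasible exactly when $D-tW$ lies in
$$K_t=\left\{-\int\tau\,a(\tau)\,d\tau\;\Big|\;|a|\le1,\ \int a(\tau)\,d\tau=e\right\}.$$
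This set is compact and convex, and $K_1=\{0\}$. Reversing time and reflecting show that it is symmetric in both axes.

For $\theta$ on the full circle, write
$$s=\sin\theta,\qquad c=\cos\theta,\qquad n=(s,-c),\qquad n'=(c,s),$$
and let $k(t,\theta)=\max_{Z\in K_t}n\cdot Z$. We also abbreviate
$$\Delta=t^2-1,\qquad r=\frac{\sinh h}{h},\qquad L=\coth h-\frac1h=\frac{r'(h)}{r(h)}.$$
For $t>1$ and $c\ne0$, define $h>0$ by
\begin{equation}
t^2=s^2+c^2r^2,\qquad\hbox{that is,}\qquad \Delta=c^2(r^2-1).
\label{eqn:h}
\end{equation}
For fixed $\theta$ this is an increasing analytic diffeomorphism from $t\in(1,\infty)$ to $h\in(0,\infty)$. For $c=0$ put $h=\infty$.

\begin{lemma}\label{lem:support}
Let $t>1$. Then
\begin{equation}
k=\tfrac14(\Delta\coth h+c^2L),\qquad k_t=\tfrac12\,t\coth h.
\label{eqn:k}
\end{equation}
The maximum is attained by exactly one path. If $c=0$ it is bang-bang. Otherwise it has the form (\ref{eqn:cat}) with $\bb=-n$, and gives the point $Z=(X,Y)$ with
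\begin{equation}
4X=s(\Delta\coth h-c^2L),\qquad 4Y=-c\big(\Delta\coth h+(1+s^2)L\big).
\label{eqn:XY}
\end{equation}
These are all the stationary paths of duration $t$, and distinct $\theta$ give distinct points of $\del K_t$.
\end{lemma}

\begin{proof}
For any vector $B$ and any $Z\in K_t$ produced by $a$,
\begin{equation}
n\cdot Z+B\cdot e=\int(B-\tau n)\cdot a\,d\tau\le\int|B-\tau n|\,d\tau,
\label{eqn:dual}
\end{equation}
with equality only if $a$ is the direction of $B-\tau n$ almost everywhere. So an admissible acceleration of that form is the unique maximizer. A stationary path with $t>1$ has $A\ne0$, and is thus the maximizer for $n=-A/|A|$.

If $c=0$, the choice $B=e/2$ gives an admissible bang-bang acceleration, and $k=(t^2+1)/4-1/2=\Delta/4$.

Let $c\ne0$ and $\bb=-n$. The arc (\ref{eqn:cat}) has velocity change $e$ and duration $t$ when
$$\alpha e=2h\,\ba+2\sinh m\sinh h\,\bb,\qquad \alpha t=2\cosh m\sinh h.$$
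These conditions say that $\ba\cdot e=|c|$, $\alpha=2h/|c|$, $\sinh m=-s/(|c|r)$, and (\ref{eqn:h}) holds. The acceleration is the direction of $\ba+\sinh w\,\bb$, which has the required form. Hence
$$k=\frac1{\alpha^2}\int_{m-h}^{m+h}(\cosh m\cosh h-\cosh w)\cosh w\,dw=\frac{c^2}{4}\left(r^2\coth h-\frac1h\right),$$
which is the value in (\ref{eqn:k}). The last bracket has derivative $2rr'\coth h$, and (\ref{eqn:h}) gives
$$c^2rr'\,dh=t\,dt+sc(r^2-1)\,d\theta.$$
Thus $k_t=\frac12t\coth h$ and $k_\theta=-\frac12scL$. The maximizing point is $kn+k_\theta n'$, which is (\ref{eqn:XY}).

If one point maximizes for both $n$ and $\tilde n$, the two paths coincide, so $(B-\tau n)\times(\tilde B-\tau\tilde n)$ vanishes identically. Its $\tau^2$ coefficient gives $\tilde n=\pm n$, and $k>0$ excludes the minus sign.
\end{proof}

Equation (\ref{eqn:h}) with $\alpha=2h/|c|$ gives the exact dilation. For fixed $t>1$, both it and the upper bound $\Lambda(t,\theta)$ of \cite{johnson} are asymptotic to $(2/c)\ln(1/c)$ as $c\to0^+$. That bound is therefore sharp to leading order.

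\begin{lemma}\label{lem:rho}
For $t>1$ and $c\ne0$, the radius of curvature $\rho=k+k_{\theta\theta}$ is positive.
\end{lemma}

\begin{proof}
Fix $t$ and write the maximizing acceleration as $a=P/|P|$ with $P=B(\theta)-\tau n$. Since $\int a_\theta\,d\tau=0$ and $Z_\theta=\rho n'$,
$$\rho=\int P_\theta\cdot a_\theta\,d\tau=\int\frac{(P\times P_\theta)^2}{|P|^3}\,d\tau.$$
The polynomial $P\times P_\theta$ has $\tau^2$ coefficient $n\times n'=1$, so it is not zero.
\end{proof}

\subsection{Normal Speed}
Define
$$G(t,\theta)=k+(tW-D)\cdot n,\qquad \Gamma(t)=\min_\theta G(t,\theta),\qquad \nu=G_t=k_t+W\cdot n.$$
Here $\Gamma$ is the signed distance from $D$ to the boundary of $tW+K_t$, positive inside, and $\nu$ is the outward speed of that boundary. A duration $t$ is feasible exactly when $\Gamma(t)\ge0$, and carries a stationary path exactly when $\Gamma(t)=0$.

The function $k$ is continuous in $t\ge1$ and locally uniformly Lipschitz in $\theta$, so $\Gamma$ is continuous in $(t,W,D)$. Also $\Gamma(1)\le0$, and $\Gamma\to\infty$ because $k\ge\Delta/4$. Thus $T$ is the first zero of $\Gamma$.

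\begin{lemma}\label{lem:speed}
The normal speed has the following properties.
\begin{enumerate}
\item For each $\theta$, the values of $k_t$ for $t>1$ are the values of $\max_{Z\in E_h}n\cdot Z$ for $h>0$. Hence $\nu\ge0$ everywhere if and only if $W\in\Omega$, and then $\inf\nu=\dist(W,\del\Omega)$.
\item For $c\ne0$, $\nu(\cdot,\theta)$ tends to $+\infty$ at both ends of $(1,\infty)$. It has exactly one critical point $t_\theta$, and $\nu_{tt}>0$ there.
\item For $c\ne0$, the path of lemma \ref{lem:support} is a catenoid path if and only if $\nu=0$. Inequality (\ref{eqn:stable}) holds if and only if $\nu_t<0$.
\item If $|p|<\frac12$, then for small $\lambda>0$ the set $\{\nu\le\lambda\}$ is a compact subset of $\{t>1,\ c\ne0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\ne0$, (\ref{eqn:h}) and (\ref{eqn:k}) give
\begin{equation}
4k_t^2=s^2\coth^2h+c^2\,\frac{\cosh^2h}{h^2},
\label{eqn:ellipse}
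\end{equation}
so $k_t$ is the support function of $E_h$. For $c=0$ both sets of values are $(\frac12,\infty)$. Thus for $\lambda\ge0$, we have $\nu\ge\lambda$ everywhere exactly when every $E_h$ contains the disk of radius $\lambda$ about $-W$. As $\Omega=-\Omega$, part 1 follows.

The functions $\coth h$ and $\cosh h/h$ are positive with positive second derivatives. So the right side of (\ref{eqn:ellipse}) has positive second derivative in $h$. It tends to infinity at both ends, giving part 2.

Averaging the endpoints of (\ref{eqn:cat}) gives $\alpha W\cdot n=-\cosh m\cosh h-v_0$, while $\alpha k_t=\cosh m\cosh h$. Hence $\nu=-v_0/\alpha$. Using $h_t=t/(c^2r^2L)$ and $t=|c|r\cosh m$,
$$2L\sinh^2h\;\nu_t=\cosh^2h-\frac{\sinh h\cosh h}{h}-\cosh^2m,$$
which proves part 3.

Finally, $\nu\ge\frac12t\coth h-|p|-|qc|$. If $\nu\le\lambda<\frac12-|p|$, this bounds $t$ above and bounds $|c|$ and $h$ away from zero. By (\ref{eqn:h}), $t$ is then bounded away from $1$.
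\end{proof}

\subsection{Shape Near a Bang-Bang Point}
The left end of $K_t$ is the bang-bang point $(-\Delta/4,0)$. For $0\le\xi\le\Delta/2$, let $H(t,\xi)$ be the largest $Y$ with $(\xi-\Delta/4,Y)\in K_t$. Its graph is parametrized by (\ref{eqn:XY}).

\begin{lemma}\label{lem:tip}
We have $H^2\le\frac12(t^2+1)\,\xi$. As $\xi/\Delta\to0^+$, uniformly for bounded $t>1$,
\begin{equation}
\frac{H^2}{\xi}=\frac{t^2+1}{2}-\frac{2+o(1)}{\ln(\Delta/\xi)}.
\label{eqn:tip}
\end{equation}
\end{lemma}

\begin{proof}
Let $a=(a_x,a_y)$ produce $(\xi-\Delta/4,Y)$, and put $z=\tau+\frac12$. The slack in (\ref{eqn:dual}) for $n=-e$, $B=e/2$ is
$$\xi=\int(|z|-za_x)\,d\tau\ge\frac12\int|z|\,a_y^2\,d\tau.$$
Since $Y=-\int za_y\,d\tau$ and $\int|z|\,d\tau=(t^2+1)/4$, the first claim follows from the Cauchy--Schwarz inequality.

For the second, take $s,c<0$ in (\ref{eqn:XY}) and let $h\to\infty$. Uniformly for bounded $t$,
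$$c^2=\frac{\Delta}{r^2-1}=O(h^2e^{-2h}),\qquad 1-|s|=\tfrac12c^2+O(c^4),$$
$$\Delta(\coth h-1)=c^2\,O(h^{-2}),\qquad L=1-\frac1h+O(h^{-2}).$$
Substituting,
$$8\xi=c^2\left(t^2+1-\frac2h+O(h^{-2})\right),\qquad 4H=|c|\left(t^2+1-\frac2h+O(h^{-2})\right).$$
So $H^2/\xi=\frac12(t^2+1)-1/h+O(h^{-2})$, and $\xi/\Delta$ is comparable to $h^2e^{-2h}$. By continuity every small value of $\xi/\Delta$ arises from a large $h$, and $\ln(\Delta/\xi)=(2+o(1))h$.
\end{proof}

\section{Continuity and Its Failure}\label{sec:proofs}

\subsection{Detecting Jumps}

\begin{lemma}\label{lem:detect}
If $\Gamma>0$ at times arbitrarily close to $T$, then $D$ is not a jump. If $T>1$ and $\Gamma\le0$ near $T$, then $D$ is a jump.
\end{lemma}

\begin{proof}
Continuity of $\Gamma$ makes $T$ lower semi-continuous. A time with $\Gamma>0$ remains feasible for nearby data, which gives the first claim.

For the second, $G(T,\cdot)$ vanishes at just one direction $n_0$, by lemma \ref{lem:support}. So for $t$ in a small interval $[T-\mu,T+\mu]$, every direction minimizing $G(t,\cdot)$ has $n\cdot n_0>0$. Replacing $D$ by $D+\epsilon n_0$ makes $\Gamma<0$ on this interval. For small $\epsilon>0$ it also leaves $\Gamma<0$ on $[1,T-\mu]$.
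\end{proof}

\begin{lemma}\label{lem:stable}
Consider a stable catenoid path with duration $t_0$, normal $n$, and displacement $D$. There is $t_1>t_0$ such that $t_0$ is the only feasible duration in $[1,t_1]$, and $T(D+\epsilon n)>t_1$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
By lemma \ref{lem:speed}, $\nu(\cdot,\theta)$ is positive before $t_0$, and negative between $t_0$ and a second zero $t_1$. Hence $G(\cdot,\theta)\le0$ on $[1,t_1]$, with equality only at $t_0$. Adding $\epsilon n$ to $D$ subtracts $\epsilon$ from $G(\cdot,\theta)$.
\end{proof}

For the model curve on $[-1,1]$ we have $\theta=0$ and $h=\arcsinh1$. The value of $\cosh h/h$ there exceeds $1.60$, and its value at $h=1.5$ is less than $1.57$. So $t_1>r(1.5)$. In the original units this is $2\arcsinh(1)\,r(1.5)>2.5$, as claimed.

\subsection{The Region of Continuity}
We prove theorem \ref{thm:region}. If $W\in\Omega$, then for each $\theta$ the speed $\nu$ is nonnegative with at most one zero. So each $G(\cdot,\theta)$ is strictly increasing, and so is $\Gamma$. This gives conditions 2, 3, and 4.

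If $W\notin\Omega$, then $-W$ is strictly separated from some $E_h$ by an open set of directions. So $\nu<0$ somewhere with $c\ne0$. The first zero of this $\nu(\cdot,\theta)$ gives a stable catenoid path. By lemma \ref{lem:stable}, conditions 2 and 4 fail. Condition 3 fails because $\Gamma$ has another zero after $t_1$.

For the modulus of continuity, let $W\in\Omega$, and for $\mu>0$ set
$$I(t,\theta,\mu)=\int_t^{t+\mu}\nu(t',\theta)\,dt',\qquad \gamma(\mu)=\inf_{t\ge1,\,\theta}I(t,\theta,\mu).$$
We have $\Gamma(t+\mu)\ge\Gamma(t)+\gamma(\mu)$, and $\Gamma$ is $1$-Lipschitz in $D$. Therefore
$$|D-D'|\le\gamma(\mu)\quad\hbox{implies}\quad|T(D)-T(D')|\le\mu.$$
Conversely, let $D$ maximize $n\cdot D$ on $tW+K_t$, and let $D'=D+I(t,\theta,\mu)\,n$. Then $T(D)=t$. For $D'$, the function $G(\cdot,\theta)$ is negative before $t+\mu$, so $T(D')\ge t+\mu$. It remains to estimate $I$.

If $W$ is interior, then $\gamma(\mu)/\mu\ge\inf\nu=\dist(W,\del\Omega)$, with equality in the limit $\mu\to0$. This gives the best Lipschitz constant.

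If $W=(\pm\frac12,0)$, then $\nu\ge(t-1)/2$, with equality for $n=\mp e$. So $\gamma(\mu)=\mu^2/4$, attained at $t=1$, and $\omega(\epsilon)=2\sqrt\epsilon$.

At any other boundary point, $|p|<\frac12$ and $\inf\nu=0$. By part 4 of lemma \ref{lem:speed}, $\nu$ has a zero. Since $\nu\geq 0$, each zero has $t=t_\theta$, and there $I=O(\mu^3)$ and $\nu_{tt}>0$. By compactness there is $\lambda>0$ such that $c\neq0$ and $\nu_{tt}\ge2\lambda$ wherever $\nu\le\lambda$. For each $\theta$, the set where $\nu\le\lambda$ is empty or an interval about $t_\theta$. In the latter case $\nu\ge\lambda\min\{1,(t-t_\theta)^2\}$. Thus $\gamma(\mu)\ge\lambda\mu^3/12$ for $\mu\le1$, and theorem \ref{thm:region} is proved.

For corollary \ref{cor:angle}, put $x=1-4p^2$ and $y=2|q|$. If $\psi\ge90^\circ$, then $y^2\le x$, and (\ref{eqn:omega}) holds because $h\le\sinh h$. The points $W=(\frac12,q)$ with $q\ne0$ lie outside $\Omega$ and have $\cot\psi=|q|$, so $90^\circ$ is sharp.

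Now let $W\in\Omega$ with both velocities nonzero. If $y=0$ then $\psi=180^\circ$. Otherwise $2\cot\psi=y-x/y$ with $0\le x\le1$. Write $S=\sinh h_0=\cosh h_0/h_0$. Taking $h=h_0$ in (\ref{eqn:omega}) gives $y\le S$ and
$$2\cot\psi\le\left(1-\frac{h_0^2}{S^2}\right)y+\frac1{S^2y}.$$
The right side is convex in $y$. It equals $1/h_0\approx0.834$ at $y=1/h_0$, and $S-1/S\approx0.846$ at $y=S$. For $y\le1/h_0$ we use $2\cot\psi\le y$ instead. In all cases $2\cot\psi\le S-1/S=2\cot\psi_0$, so $\psi\ge\psi_0$. Equality holds at $W=(0,S/2)$, which lies in $\Omega$ because $S$ is the minimum of $\cosh h/h$.

\subsection{Continuously Varying Acceleration}\label{sec:smooth}
We prove parts 3 and 4 of theorem \ref{thm:jumps}, and its last assertion. The displacement of the stationary path with parameters $t>1$, $c\ne0$ is $D(t,\theta)=tW+kn+k_\theta n'$, so
\begin{equation}
dD=\nu\,n\,dt+(\nu_\theta\,dt+\rho\,d\theta)\,n'.
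\label{eqn:dD}
\end{equation}
Part 4 is lemma \ref{lem:stable}. Near a stable catenoid path, $\nu=0$ defines $t$ as an analytic function of $(W,\theta)$. Then $dD/d\theta=(\rho-\nu_\theta^2/\nu_t)\,n'$, which is nonzero since $\rho>0>\nu_t$. This gives the hypersurface, and we saw above that it has a point over every $W\notin\Omega$.

Now suppose the minimizer has parameters $(T,\theta_0)$ with $c\ne0$. Then $G(T,\cdot)$ is positive except at $\theta_0$, so for $t$ near $T$ the sign of $\Gamma$ is decided near $\theta_0$. If $\nu(T,\theta_0)\ne0$, then $\Gamma>0$ on one side of $T$, and $D$ is not a jump. So a jump requires a catenoid path.

If $\nu(T,\theta_0)=0$, then $G$ and its gradient vanish at $(T,\theta_0)$, and its Hessian is
$$M=\begin{pmatrix}\nu_t&\nu_\theta\\ \nu_\theta&\rho\end{pmatrix},\qquad\rho>0.$$
If $\det M>0$, then $\Gamma>0$ just before $T$, which is impossible. If $\det M<0$, then $M$ is negative on the vector $(1,-\nu_\theta/\rho)$. Hence $\Gamma<0$ on both sides of $T$, and $D$ is a jump by lemma \ref{lem:detect}.

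It remains to show that $D(t,\theta)$ takes finitely many values on the set $\{\nu=\det M=0\}$. On each of the half circles $c>0$ and $c<0$, use the coordinates $(h,s)$. The set is then defined by algebraic operations and $e^h$, and it has empty interior. The real exponential field is o-minimal \cite{wilkie}, so by cell decomposition \cite{dries} such a planar set is a finite union of points and $C^1$ arcs.

The points with $\nu=\nu_t=0$ are isolated. Indeed, they correspond to zeros of the analytic function $\nu(t_\theta,\theta)$. This function is at least $\frac12+W\cdot n$, so it is positive near one end of the half circle. At any other point of an arc, the first row of $M$ is nonzero and annihilates the tangent. Since $\det M=0$, so does the second row. By (\ref{eqn:dD}), $D$ is constant on each arc, as required.

\subsection{Constant and Bang-Bang Acceleration}\label{sec:bang}
We prove parts 1 and 2 of theorem \ref{thm:jumps}. By the symmetry noted after (\ref{eqn:bang}), it suffices to consider
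$$D=t_bW-\tfrac14(t_b^2-1)\,e,\qquad t_b\ge1.$$
Here $q=0$ is allowed, and $t_b=1$ is constant acceleration. Then $D-tW=(\xi-\Delta/4,Y)$ with
\begin{equation}
\xi(t)=\tfrac14(t-t_b)(t+t_b-4p),\qquad Y(t)=(t_b-t)\,q.
\label{eqn:line}
\end{equation}
The duration $t$ is feasible exactly when $0\le\xi\le\Delta/2$ and $|Y|\le H(t,\xi)$. If all these inequalities are strict, then $\Gamma(t)>0$.

Suppose $t_b>1$ and $t_b\ne2p$. On one side of $t_b$, $\xi$ is positive and comparable to $|t-t_b|$. There $Y^2=O(\xi^2)$, so $\Gamma>0$ by (\ref{eqn:tip}). If $t_b<2p$ this is the left side, and the bang-bang path is not minimal. If $t_b>2p$ it is the right side, so if the path is minimal then $D$ is not a jump.

Suppose $t_b=2p\ge1$. Then $\xi=(t-t_b)^2/4$ and $Y^2=4q^2\xi$, and $\xi/\Delta\to0$ as $t\to t_b$. If $8q^2<t_b^2+1$, then (\ref{eqn:tip}) gives $\Gamma>0$ for all $t>1$ near $t_b$, other than $t_b$ itself. So for $t_b>1$ the path is not minimal, and for $t_b=1$ there is no jump.

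If instead $8q^2\ge t_b^2+1$, the first claim of lemma \ref{lem:tip} excludes every $t<t_b$, so the path is minimal. Times slightly larger than $t_b$ are excluded by (\ref{eqn:tip}), because $t-t_b=o(1/\ln(\Delta/\xi))$. For $t_b>1$, lemma \ref{lem:detect} gives a jump. This proves part 2.

For part 1, take $t_b=1$ and, by symmetry, $p\ge0$. If $p<\frac12$, part 4 of lemma \ref{lem:speed} gives $\nu>0$ for all $\theta$ when $t$ is near $1$. Since $G(1,\cdot)=0$, we get $\Gamma>0$ there, and no jump. The case $p=\frac12$, $|q|<\frac12$ was settled above.

In the remaining cases some interval $(1,1+\mu]$ is infeasible. This was just shown for $p=\frac12$, and for $p>\frac12$ it holds because $\xi<0$. On this interval $D-tW$ lies to the left of the vertical axis, about which the convex set $K_t$ is symmetric. Moving it further left keeps it outside $K_t$. So $T(D-\epsilon e)>1+\mu$ for all $\epsilon>0$, which completes the proof of theorem \ref{thm:jumps}.

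\subsection{The Bang-Bang Threshold}
We prove theorem \ref{thm:bang}. Since $q\ne0$, a constant or bang-bang path must have duration $\delta_y/q=t_b$. So the minimizer is bang-bang exactly when no $t<t_b$ is feasible. The cases $t_b\le2p$ were settled in section \ref{sec:bang}.

By (\ref{eqn:line}), a feasible $t<t_b$ satisfies $t\le4p-t_b$. Also $t>1$, since $Y(1)\ne0$. So there is none if $t_b\ge4p-1$. For $2p<t_b<4p-1$, define
\begin{equation}
Q(p,t_b)=\max\left\{\frac{H(t,\xi(t))}{t_b-t}\;\Big|\;1\le t\le4p-t_b,\ \ \xi(t)\le\frac{t^2-1}{2}\right\}.
\label{eqn:Q}
\end{equation}
The maximum is attained because $\{(t,Z):Z\in K_t\}$ is closed. It is positive, as is seen by taking $t$ just below $4p-t_b$. Some $t<t_b$ is feasible exactly when $|q|\le Q$, which gives case 2.

If $|q|=Q$, then $1<T<t_b$. Also $\Gamma\le0$ on $[1,t_b)$, since $\Gamma(t)>0$ would give $|q|<Q$. So $D$ is a jump by lemma \ref{lem:detect}, and the minimizer is a catenoid path by section \ref{sec:smooth}.

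To prove (\ref{eqn:log}), put $t_b=2p+\epsilon$, $t=2p-z$ with $z\ge\epsilon$, and $\ell=\ln(1/\epsilon)$. Then $\xi=(z^2-\epsilon^2)/4$. The ratio in (\ref{eqn:Q}) vanishes at $z=\epsilon$, and otherwise its square is
$$F=\frac{z-\epsilon}{4(z+\epsilon)}\cdot\frac{H^2}{\xi}.$$
Let $F_0=(4p^2+1)/8$. The first claim of lemma \ref{lem:tip} gives $F\le F_0/3$ for $z\le2\epsilon$. It also gives $F\le(t^2+1)/8\le F_0-z/4$, which handles $z\ge\ell^{-1/2}$.

For $2\epsilon\le z\le\ell^{-1/2}$, we have $\xi/\Delta\to0$ uniformly and $\ln(\Delta/\xi)\le(2+o(1))\ell$. So (\ref{eqn:tip}) gives
$$F\le F_0-\frac{1+o(1)}{4\ell}.$$
At $z=\epsilon\ell^2$ the first factor of $F$ is $\frac14-O(\ell^{-2})$ and $\ln(\Delta/\xi)=(2+o(1))\ell$, so this bound is attained. This proves (\ref{eqn:log}).

Suppose the set of data with a bang-bang minimizer were semialgebraic. Then so would be the function $\epsilon\mapsto Q(1,2+\epsilon)^2$, by the Tarski--Seidenberg theorem, since it is the infimum of the $q^2>0$ giving such data. A bounded semialgebraic function approaches its limit at $0^+$ at a rate $O(\epsilon^\beta)$ for some $\beta>0$ \cite{bcr}. This contradicts (\ref{eqn:log}).

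\section{Conclusion}

A search for stationary paths, such as the one in \cite{johnson}, needs no further check of optimality exactly when $W\in\Omega$. For all other pairs of distinct velocities, minimum time jumps along curves of displacements, and the same catenoid jumps set the threshold for bang-bang minimizers.

Two points are left open. We have not decided the finitely many degenerate cases in part 3 of theorem \ref{thm:jumps}, and we give no explicit test for which unstable catenoid paths are minimizers.

\end{document}
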